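# VARIABLE BANDWIDTH HAZARD RATE ESTIMATION UP TO THE TIME ORIGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal square root law estimator of a hazard rate is inconsistent at time zero, even for exponential lifetimes. We ask whether the bandwidths alone can repair this, with the kernel remaining a symmetric, compactly supported Lipschitz density centred at each uncensored observation. The hazard rate $\lambda$ is assumed bounded away from zero on $[0,T+1]$. If it has four continuous derivatives, the ideal bandwidth $h\sqrt{u/\lambda(u)}$ at age $u$ gives bias $O(h^4)$ on all of $[0,T]$ and mean integrated square error $O(n^{-8/9})$.

For the uniform error on $[0,T]$ over a Hölder ball of known order $\beta$, we consider regular bandwidths, which drop by at most a constant factor while the rank doubles. Data-driven regular bandwidths attain $n^{-2\beta/(5\beta+2)}$ for $\beta\le2$ and $n^{-\beta/(2\beta+2)}$ for $\beta\ge2$. For infinitely differentiable unimodal kernels with $K''(0)<0$, no regular bandwidths improve these exponents, even if $\lambda$ is known. Without regularity, two interlaced bandwidth laws recover the usual rate $(\log n/n)^{\beta/(2\beta+1)}$.

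*Key words and phrases.* Boundary effect, hazard rate estimation, lower bound, square root law, variable bandwidth.

## 1. Introduction.

Let $X_{(1)}<\dots<X_{(n)}$ be the ordered values of $n$ independent lifetimes with distribution function $F$, hazard rate $\lambda$ and cumulative hazard $\Lambda$. The Nelson–Aalen measure $\hat\Lambda$ puts mass $w_i=1/(n-i+1)$ at $X_{(i)}$. Given a symmetric density $K$ and positive bandwidths $\mathbf b=(b_1,\dots,b_n)$, the variable bandwidth estimator of $\lambda$ is

$$\hat\lambda(x|\mathbf b)=\sum_{i=1}^n w_iK_{b_i}(x-X_{(i)}),\qquad K_b(y)=b^{-1}K(y/b).\tag{1}$$

Equal bandwidths give the estimator of Watson and Leadbetter (1964). Following Abramson (1982) and Hall and Marron (1988), Bagkavos and Patil [2] took $b_i=h\lambda(X_{(i)})^{-1/2}$. They obtained mean square error $O(n^{-8/9})$ and analyzed the version with a pilot estimate. Nielsen (2003) also studied variable bandwidths for hazards. For densities that are smooth on the whole line, Giné and Sang (2010) proved the uniform rate $(\log n/n)^{4/9}$ on sets where the density is bounded below, and Nakarmi and Sang (2018) proved a central limit theorem.

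A positive hazard rate, however, jumps at the time origin. The bias expansion in [2] is stated uniformly on $(0,T)$, but it requires $x$ to stay away from $0$. For standard exponential lifetimes, the first example in [2], the ideal estimator has constant bandwidth $h$, and its mean at $x=sh$ tends to $\int_{-\infty}^sK$. Its mean integrated square error on $[0,T]$ is then of order $h+(nh)^{-1}$, which is at least $n^{-1/2}$.

The usual remedies leave the class (1). They use boundary kernels (Müller and Wang, 1994), move the observations (Hall and Park, 2002), let the bandwidth depend on $x$ (Dai and Sperlich, 2010), or use asymmetric kernels (Breuil and Kaakaï, 2025). For densities, multiplicative correction of asymmetric kernel estimators gives nonnegative estimates with integrated square error of order $n^{-8/9}$; see Igarashi and Kakizawa (2020). We ask instead: *can the choice of bandwidths in (1) remove the boundary effect, and at what price?*

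For a bandwidth function $B$, the leading interior bias is proportional to $(B^2\lambda)''$ (Hall, 1990). The square root law makes $B^2\lambda$ constant. In Section 2 we show that the other solution, $B^2(u)\lambda(u)=h^2u$, removes the boundary bias as well. For constant $\lambda$ this is known in another form, which is the closest earlier work: as a function of $u$, $K_{h\sqrt u}(x-u)$ is a reciprocal inverse Gaussian kernel when $K$ is normal (Scaillet, 2004), and Kakizawa (2018) treats other symmetric $K$.

The uniform error behaves differently. For $\kappa\ge1$, call $\mathbf b$ *$\kappa$-regular* if

$$b_j\le\kappa b_i\quad\text{whenever } j\le i\le2j \text{ and } X_{(i)}\le T.\tag{2}$$

This includes every sequence within a constant factor of a nondecreasing one. In particular it includes both laws above when $\lambda$, or its pilot, lies between positive constants on $[0,T]$. Put

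$$\theta(\beta)=\begin{cases}2\beta/(5\beta+2),&0<\beta\le2,\\ \beta/(2\beta+2),&\beta\ge2.\end{cases}$$

In Section 3 we construct regular bandwidths with uniform error $O_p(n^{-\theta(\beta)})$ at smoothness $\beta$. We also construct irregular ones that attain $(\log n/n)^{\beta/(2\beta+1)}$, the classical optimal uniform rate (Khas'minskii, 1978). In Section 4 we prove that, for smooth bell-shaped kernels, $\theta(\beta)$ cannot be improved under (2). The lower bound holds simultaneously for all regular $\mathbf b$, so these may depend on both the sample and $\lambda$. With four derivatives the exponent is $2/5$ in place of $4/9$.

## 2. The ideal estimator and mean square error analysis.

We use the following conditions on the kernel.

K.1 $K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$.

K.2 $K$ is nonincreasing on $[0,1]$, $K'$ is Lipschitz on $\mathbb R$, and $K''$ is bounded above by a negative constant near $0$.

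K.3 $K$ is infinitely differentiable on $\mathbb R$.

Condition K.1 is assumed throughout, and the others only in Section 4. The biweight satisfies K.1 and K.2. A multiple of $\exp\{-1/(1-z^2)\}$ on $(-1,1)$ satisfies all three.

Fix $T>0$, and write $T'=T+1$, $\|f\|=\sup_{[0,T]}|f|$ and $\mu_j=\int z^jK(z)\,dz$. Positive constants $c,C$ may change from line to line, and $\asymp$ means comparable up to such constants. Measures are identified with their distribution functions.

For $0<a\le r\le\infty$ let

$$B_0(u)=\left(\frac{au}{1+u/r}\right)^{1/2}.$$

A locally Lipschitz function $B$ on $(0,T']$ is a *law of type $(a,r)$* if $B\asymp B_0$ and $|B'(u)|\le C(1+\sqrt{a/u})$. The function $B_0$ is itself such a law. Define

$$P_B\rho(x)=\int_0^{T'}K_{B(u)}(x-u)\rho(u)\,du.$$

We always have $a\to0$. Observations beyond $T'$ receive the bandwidth $B(T')$, so for large $n$ they do not affect the estimate on $[0,T]$.

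The *ideal* estimator $\tilde\lambda$ is (1) with $b_i=B(X_{(i)}\wedge T')$ and

$$B(u)=h\sqrt{u/\lambda(u)}.\tag{3}$$

**Theorem 2.1.** *Let $\lambda$ be positive with four continuous derivatives on $[0,T']$, and let $h\to0$, $nh\to\infty$. Put $\Gamma(x)=\frac{\mu_4}{24}\{x^2/\lambda(x)\}^{(4)}$. Then*

$$\mathbb E\tilde\lambda(x)=\lambda(x)+h^4\Gamma(x)+o(h^4)$$

*uniformly on the closed interval $[0,T]$, and*

$$\mathbb E\int_0^T(\tilde\lambda-\lambda)^2=h^8\int_0^T\Gamma^2+\frac{\int K^2}{nh}\int_0^T\frac{\lambda(x)^{3/2}\,dx}{\sqrt x\,\{1-F(x)\}}+o\Big(h^8+\frac1{nh}\Big).$$

*The right side is $O(n^{-8/9})$ when $h\asymp n^{-1/9}$.*

*Proof.* The law (3) has type $(h^2,\infty)$. Fix $x\in(0,T]$ and let $q$ be the Taylor polynomial of $\lambda$ of degree four at $x$. Its real part is bounded away from zero on a complex disc about $x$ of fixed radius. By Lemma A.1, only $|u-x|\le Ch$ contributes to $P_B\lambda(x)$, and replacing $\lambda$ by $q$, also inside $B$, changes it by $o(h^4)$.

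Apply Lemma A.2 with $v(u)=h^2u/q(u)$ and $\rho=q$. The terms $k=0,1,2$ of the series are $\lambda(x)$, $0$ and $h^4\Gamma(x)$, and the rest sum to $O(h^6)$. Thus $P_B\lambda=\lambda+h^4\Gamma+o(h^4)$ uniformly on $(0,T]$, and also at $0$ by continuity.

Let $Y(u)$ be the number of observations not smaller than $u$. The compensator of $\hat\Lambda$ is $\int1(Y>0)\,d\Lambda$. Hence $\tilde\lambda(x)-P_B\lambda(x)$ is a centred martingale integral plus a bounded remainder. The remainder vanishes except on an event of probability $F(T')^n$, which is exponentially small. This proves the first assertion.

For $x>0$ the martingale integral has variance

$$\int_0^{T'}K_{B(u)}(x-u)^2\,\mathbb E\left\{\frac{1(Y(u)>0)}{Y(u)}\right\}\lambda(u)\,du.$$

Since $Y(u)$ is binomial, the expectation is $\{1+o(1)\}/[n\{1-F(u)\}]$ uniformly in $u$. Moreover,

$$h\int_0^TK_{B(u)}(x-u)^2dx\le\sqrt{\lambda(u)/u}\int K^2.$$

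The left side tends to the right side for $u<T$, and to $0$ for $u>T$. Fubini's theorem and dominated convergence give the second assertion. □

**Remark 2.1.** At ages of order $h^2$ the bandwidth (3) is only of order $h^2$. This region is too short to affect the integrated error, but it governs the uniform error.

## 3. Adaptive estimation.

Let $l$ be the largest integer strictly below $\beta$. The $C^\beta$ norm of $f$ is the maximum of the sup norms of $f,\dots,f^{(l)}$ and the Hölder constant of $f^{(l)}$ with exponent $\beta-l$. Fix $D\ge2$. Let $\Sigma_\beta$ consist of the functions on $[0,T']$ that are at least $1/D$ and have $C^\beta$ norm at most $D$. Nothing is assumed about $\lambda$ beyond $T'$. Put

$$h_*=(\log n/n)^{1/(2\beta+1)},\qquad \psi=h_*^\beta.$$

As pilot $g$ we take the first element of a countable uniformly dense subset of $\Sigma_\beta$ that minimizes $\sup_J|\hat\Lambda(J)-\int_Jg|$ to within $1/n$. Here $J$ ranges over the subintervals of $[0,T']$ of length $h_*$. Its uniform error on $[0,T']$ is $O_p(\psi)$, by Lemma A.5.

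We next describe how a law is applied to data. Let $\rho\asymp1$ on $[0,T']$ and $R(u)=\int_0^u\rho$. Let $\nu$ be a discrete measure with atoms $u_1<u_2<\cdots$ in $(0,T']$. For a given type $(a,r)$, say that $\nu$ is *$\delta$-close* to $\rho$ if, for some $\tau\le C\delta^2a$,

$$\nu\{u_k\}\asymp\tau,\qquad u_k\asymp k\tau\qquad\text{for all }k,\tag{4}$$

$$|(\nu-R)(u)|\le C\delta a^{3/4}u^{1/4}\qquad\text{for }u\le a,\tag{5}$$

$$|(\nu-R)(u')-(\nu-R)(u)|\le C\delta B_0(u)\qquad\text{for }a\le u\le u'\le\{u+B_0(u)\}\wedge T'.\tag{6}$$

Closeness is preserved if $\delta$ is increased, or if $\rho$ is changed by $O(\delta)$. Give the atom $u_k$ the bandwidth $B(y_k)$, where

$$y_k=R^{-1}(\nu(u_k))\ \text{ if }u_k\le a,\qquad y_k=u_k\ \text{ otherwise}.\tag{7}$$

The earliest bandwidths are thus determined by ranks. Lemma A.4 shows that, if $\nu$ is $\delta$-close to $\rho$ and $\delta\to0$, then

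$$\Big\|\sum_k\nu\{u_k\}K_{B(y_k)}(\cdot-u_k)-P_B\rho\Big\|\le C\delta.\tag{8}$$

In the next two proofs we work on the event of Lemma A.5, whose probability is arbitrarily close to one. Where a construction is undefined, which happens only off that event, take all bandwidths equal to one.

**Theorem 3.1.** *For every $\beta>0$ there are bandwidths $\hat{\mathbf b}$, depending only on the sample and on $K,T,D,\beta$, that are $4D^2$-regular with probability tending to one and satisfy*

$$\|\hat\lambda(\cdot|\hat{\mathbf b})-\lambda\|=O_p(n^{-\theta(\beta)}),$$

*both uniformly over $\lambda\in\Sigma_\beta$. For $2<\beta\le4$ they are given by (3) and (7), with $g$ in place of $\lambda$ and $h=n^{-1/(2\beta+2)}$.*

*Proof.* Put $\epsilon=n^{-\theta(\beta)}$ and $a=1/(n\epsilon^2)$. We use Lemma A.3 with $\rho=g$, $\sigma=1$ and $\gamma=\beta$.

If $\beta>2$, then $a^{\beta/2}=\epsilon$, and part (ii) gives a law $B$ with $\|P_Bg-g\|\le C\epsilon$. If $\beta\le2$, take $r=a/\epsilon\le1$ and $B=B_0$. Then $\sqrt{ar}=\epsilon^{1/\beta}$, and part (i) gives the same bound.

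By Lemma A.5, $\hat\Lambda$ is $\epsilon$-close to $\lambda$. Since $\psi=o(\epsilon)$, it is also $\epsilon$-close to $g$. Assign bandwidths by (7) with $\nu=\hat\Lambda$ and $\rho=g$. The error bound follows from (8).

To check (2), add up (5) and (6) to get $|\hat\Lambda(u)-R(u)|\le C\epsilon u$ for $u\ge a$. Hence $R(y_i)/\hat\Lambda(X_{(i)})\in[1/2,2]$ for large $n$. For $j\le i$ this gives $y_j\le4D^2y_i$, and so $B_0(y_j)\le2DB_0(y_i)$. Since $B^2/B_0^2\in[1/(2D),2D]$, we have $b_j\le4D^2b_i$. □

To remove the loss relative to $\psi$, we let most observations correct the boundary, and let a vanishing fraction with much smaller bandwidths supply the fine detail.

**Theorem 3.2.** *For every $\beta>0$ there are bandwidths $\hat{\mathbf b}$, depending only on the sample and on $K,T,D,\beta$, such that*

$$\|\hat\lambda(\cdot|\hat{\mathbf b})-\lambda\|=O_p\big((\log n/n)^{\beta/(2\beta+1)}\big)$$

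*uniformly over $\lambda\in\Sigma_\beta$. They are obtained by dividing the observations into two groups and applying one law to each.*

*Proof.* We split the pilot, choose a law for each part, and then split the sample.

Let $\sigma=h_*^{1/\beta}$ if $\beta>2$ and $\sigma=h_*^{1/3}$ if $\beta\le2$. Put $\eta=\sigma^\beta$. Extend $g$ by its Taylor polynomials at $0$ and $T'$. Let $g_\sigma$ be its convolution at scale $\sigma$ with a smooth compactly supported function that reproduces polynomials of degree below $\beta$.

On $[0,T'/\sigma]$, every derivative of $g_\sigma(\sigma\,\cdot)$ is bounded. By Taylor's formula, $\eta^{-1}(g-g_\sigma)(\sigma\,\cdot)$ is bounded there in $C^\beta$. For a large constant $C_0$ we therefore have

$$g=\rho_1+\eta\rho_2,\qquad \rho_1=g_\sigma-C_0\eta\asymp1,\qquad \rho_2=C_0+\frac{g-g_\sigma}\eta\asymp1.$$

Put $a_1=h_*$. Since $\sqrt{a_1}/\sigma$ is a positive power of $h_*$, Lemma A.3(ii) with $\gamma$ large gives a law $B_1$ of type $(a_1,\infty)$ with $\|P_{B_1}\rho_1-\rho_1\|\le C\psi$.

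Put $a_2=h_*\eta$ and $\delta_2=\psi/\eta\to0$. There is a law $B_2$ with first parameter $a_2$ and $\|P_{B_2}\rho_2-\rho_2\|\le C\delta_2$. For $\beta>2$ this follows from Lemma A.3(ii), because $\sqrt{a_2}=h_*$. For $\beta\le2$ use Lemma A.3(i) with $r=h_*/\eta\le\sigma$, for which $a_2/r=\eta^2=\delta_2$ and $\sqrt{a_2r}=h_*$.

Write $R_j(u)=\int_0^u\rho_j$. Scan the observations in $(0,T']$ from left to right, and let $\hat\Lambda_2$ be the restriction of $\hat\Lambda$ to those placed in group two. Place $X_{(i)}$ in that group exactly when

$$\hat\Lambda_2(X_{(i)}-)+w_i\le\eta R_2(X_{(i)}).$$

The deficit $\Delta=\eta R_2-\hat\Lambda_2$ is nonnegative. Across a gap between observations it grows by at most $C\eta\log n/n\le1/n$. At $X_{(i)}$ it is either below $w_i$ or is reduced by $w_i\ge1/n$. Since the $w_i$ increase, induction gives $\Delta(X_{(i)})<w_i$. Consequently

$$0\le\Delta(u)\le C\min(\eta u,1/n),\qquad u\le T'.\tag{9}$$

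Let $\nu_2=\hat\Lambda_2/\eta$ and $\tau_2=1/(n\eta)$. We have $\tau_2\le\delta_2^2a_2$ because $nh_*\psi^2=\log n$. By (9), $0\le R_2(u)-\nu_2(u)\le C\min(u,\tau_2)$. This gives (4) and (6). It also gives (5), since $\min(u,\tau_2)\le u^{1/4}\tau_2^{3/4}$. So $\nu_2$ is $\delta_2$-close to $\rho_2$.

Let $\nu_1=\hat\Lambda-\hat\Lambda_2$, so that $(\nu_1-R_1)(u)=\hat\Lambda(u)-\int_0^ug+\Delta(u)$. Lemma A.5 and (9) give (5) and (6) with $a=a_1$ and $\delta=\psi$. At an observation $u$ we have $\hat\Lambda_2(u)\le C\eta u\le\hat\Lambda(u)/2$, which gives (4) with $\tau=1/n$. So $\nu_1$ is $\psi$-close to $\rho_1$.

Assign bandwidths within group $j$ by (7), using $B_j,\rho_j,\nu_j$. By (8), uniformly on $[0,T]$,

$$\hat\lambda(\cdot|\hat{\mathbf b})=\{\rho_1+O(\psi)\}+\eta\{\rho_2+O(\delta_2)\}=\lambda+O(\psi).\qquad\square$$

**Remark 3.1.** These theorems determine what an estimator of the form (1) can achieve. They do not improve on the rate of the pilot, which is not of that form.

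## 4. Lower bounds.

The main step is to show that an accurate estimate must use large bandwidths away from the origin.

**Theorem 4.1.** *Assume K.1 and K.2, and fix $\kappa\ge1$ and $\zeta>0$. There are $c_1\in(0,T/8]$ and $c_2>0$, depending only on $K,T,D,\kappa,\zeta$, with the following property. Let $\epsilon$ be a constant multiple of $n^{-s}$, where $0<s<1/2$, and put*

$$a=\frac1{n\epsilon^2},\qquad r=c_1\min(1,a/\epsilon).$$

*For large $n$ and any $\lambda\in\Sigma_\beta$, the following holds with probability at least $1-\zeta$. If $\mathbf b$ is $\kappa$-regular, and $m=\hat\lambda(\cdot|\mathbf b)$ satisfies $\|m-\lambda\|\le\epsilon$ and $\|m-\lambda_0\|\le\epsilon$ for some $\lambda_0\in\Sigma_2$, then*

$$b_i\ge c_2\sqrt{ar}\quad\text{whenever }4r<X_{(i)}\le8r.$$

*Proof.* We first show that $m$ puts mass at least $ca$ on the negative axis. We then show that replacing this mass from the right requires large bandwidths.

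Write $x_i=X_{(i)}$. We work on the event where Lemma A.5(i) holds and, by Lemma A.5(ii),

$$|\hat\Lambda(u)-\Lambda(u)|\le Ca\sqrt\epsilon\qquad\text{for }u\le\min(T,a/\epsilon).\tag{10}$$

Choose $z_0>0$ with $K(z_0)>0$ and $K''\le-c$ on $[-z_0,z_0]$. Let $M$ be the first index with $x_M>z_0b_M$, and $M=n+1$ if there is none. We claim that

$$M\ge c\epsilon^{-2}.\tag{11}$$

We may assume $M\le\epsilon^{-2}$. Then $x_M\asymp M/n$, and $n/M$ exceeds a positive power of $n$. Put $e=m-\lambda_0$.

Every term of $m$ is nondecreasing on $[0,x_1]$. If $M=1$, then $b_1\le C/n$ and

$$m(x_1)-m(0)\ge w_1b_1^{-1}\{K(0)-K(z_0)\}\ge c,$$

which contradicts $\|e\|\le\epsilon$. So $M\ge2$.

For $M/2\le j<M$, regularity gives $b_j\le\kappa b_M\le CM/n$, and hence $c\le x_j/b_j\le z_0$. These indices contribute at least $cn/M$ to $m'(0)$, and every other contribution is nonnegative. Therefore

$$e'(0)\ge cn/M.\tag{12}$$

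An index $i\ge M$ contributes on $[0,x_M/2]$ only if $b_i\ge x_i/2$. As $\sum_iw_i\le1+\log n$, the total contribution of these indices to $|m''|$ there is at most

$$C\sum_{i\ge M}w_ix_i^{-3}\le C(n/M)^2.\tag{13}$$

With $S=\sum_{i<M}w_ib_i^{-3}$, it follows that $|e''|\le C\{S+(n/M)^2\}$ almost everywhere on $[0,x_M/2]$. By (12), there is $y\asymp\epsilon M/n$ in this interval with $ye'(0)\ge4\epsilon$. Since $e(y)-e(0)\le2\epsilon$, Taylor's formula gives $S+(n/M)^2\ge c\epsilon/y^2$. As $\epsilon\to0$,

$$S\ge c\,\epsilon^{-1}(n/M)^2.\tag{14}$$

Let $b_-=\min_{i<M}b_i$, so that $b_-\le CM/n$. For a small constant $c'$, the interval $[0,c'b_-]$ lies in $[0,x_M/2]$, and on it $|x-x_i|\le z_0b_i$ for all $i<M$. By (13) and (14), $e''\le-cS$ there. A second difference of $e$ is at most $4\epsilon$ in modulus, so $Sb_-^2\le C\epsilon$. Since also $S\ge1/(nb_-^3)$, we get $b_-\ge c/(n\epsilon)$, and then $S\le Cn^2\epsilon^3$. Together with (14), this proves (11).

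For the second part, let $\mathcal K$ be the distribution function of $K$, and put

$$\Phi_i(x)=w_i\Big\{\mathcal K\Big(\frac{x-x_i}{b_i}\Big)-1(x_i\le x)\Big\},\qquad\Phi=\sum_{x_i\le4r}\Phi_i,\qquad L=\Phi(0).$$

We have $a/r\to0$ and $\mathcal K(-z_0)>0$. Hence (11) gives $L\ge ca$ for large $n$, with $c$ independent of $c_1$.

Let $\Theta(x)$ be the integral over $[0,x]$ of the terms of $m$ with $x_i>4r$. These terms are nondecreasing on $[0,4r]$, so $\Theta$ is convex there, and $\Theta(0)=0$. For $0\le x\le4r$,

$$\Phi(x)-L+\Theta(x)=\int_0^xm-\hat\Lambda(x).$$

By (10), the right side has modulus at most $4\epsilon r+Ca\sqrt\epsilon\le L/6$, if $c_1$ is small and $n$ is large. Since $\Theta(2x)\ge2\Theta(x)$,

$$2\Phi(x)-\Phi(2x)\ge L/2,\qquad r\le x\le2r.\tag{15}$$

If $x_i\le r$, then $\Phi_i(x)\le\Phi_i(2x)\le0$. Deleting these indices therefore preserves (15).

Let $U(z)=\int_{-\infty}^z\{\mathcal K(y)-1(y\ge0)\}\,dy$. By symmetry of $K$, we have $0\le U\le1/2$ and $U=0$ outside $[-1,1]$. A primitive of $\Phi_i$ is $w_ib_iU((x-x_i)/b_i)$. Integrating (15) and discarding nonpositive terms gives

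$$\frac{Lr}2\le\frac52\sum_{r<x_i\le4r}w_ib_iU\Big(\frac{2r-x_i}{b_i}\Big).$$

Suppose all these bandwidths are at most $b=c_3\sqrt{ar}$. By (10), the right side is then at most $\frac54b\,\hat\Lambda([2r-b,2r+b])\le3Db^2$ for large $n$. This contradicts $L\ge ca$ if $c_3$ is small.

So $b_j>c_3\sqrt{ar}$ for some $x_j\in(r,4r]$. Every $x_i\in(4r,8r]$ has $j<i\le Cj$, and a bounded number of applications of (2) completes the proof. □

The first consequence is the accuracy available at a given bandwidth size.

**Theorem 4.2.** *Assume K.1 and K.2. Let $\lambda\in\Sigma_2$ and $h=n^{-\alpha}$, where $0<\alpha<1$. Let $\mathcal E_n$ be the infimum of $\|\hat\lambda(\cdot|\mathbf b)-\lambda\|$ over all $\kappa$-regular $\mathbf b$ with $b_i\le h$ whenever $X_{(i)}\le T$. Put*

$$\epsilon_n=\min\{(nh^2)^{-1/2},(nh)^{-2/5}\}.$$

*Then $\epsilon_n/\mathcal E_n=O_p(1)$. If $\lambda$ is infinitely differentiable on $[0,T']$ and $\kappa\ge4D^2$, then also $\mathcal E_n=O_p(\epsilon_n)$.*

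*Proof.* Use Theorem 4.1 with $\lambda_0=\lambda$ and $\epsilon=c_0\epsilon_n$. The interval $(4r,8r]$ contains observations by Lemma A.5(i), and

$$\sqrt{ar}\asymp\min(n^{-1/2}\epsilon^{-1},\,n^{-1}\epsilon^{-5/2}).\tag{16}$$

For small $c_0$ we get $c_2\sqrt{ar}>h$. So no admissible $\mathbf b$ has error at most $\epsilon$.

For the converse, follow the proof of Theorem 3.1 with $\lambda$ in place of $g$. If $\alpha\le1/6$, use Lemma A.3(ii) with $a=ch^2$ and $\gamma$ large. If $\alpha>1/6$, use Lemma A.3(i) with $\gamma=2$, $a=1/(n\epsilon_n^2)$ and $r=a/\epsilon_n\le1$; here $h^2=ar\le a/r=\epsilon_n$. In both cases $B\le h$, the bias is $O(\epsilon_n)$, and $(na)^{-1/2}\asymp\epsilon_n$. □

For the size $h=n^{-1/9}$ used in [2], this accuracy is $n^{-7/18}$. The second consequence places no upper limit on the bandwidths.

**Theorem 4.3.** *Assume K.1–K.3. For all $\beta>0$, $\xi>0$ and $\kappa\ge1$ there are hazard rates $\lambda_n\in\Sigma_\beta$ such that*

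$$\mathrm P_{\lambda_n}\Big\{\|\hat\lambda(\cdot|\mathbf b)-\lambda_n\|>n^{-\theta(\beta)-\xi}\ \text{ for every }\kappa\text{-regular }\mathbf b\Big\}\to1.$$

*Proof.* Decreasing $\xi$ strengthens the assertion. So assume $\theta(\beta)+\xi<1/2$, and $\theta(\beta)+\xi<1/3$ if $\beta<2$. Put

$$\epsilon=4n^{-\theta(\beta)-\xi},\qquad\ell=\epsilon^{1/\beta},\qquad\lambda_n(x)=1+\frac\epsilon2\cos(x/\ell).$$

Then $\lambda_n\in\Sigma_\beta$ for large $n$. On the event of Theorem 4.1, suppose that a regular $\mathbf b$ gives $\|m-\lambda_n\|\le\epsilon/4$. That theorem applies with $\lambda_0=1$.

An observation outside $(4r,8r]$ contributes on $[5r,7r]$ only if its bandwidth is at least $r$. Hence every term contributing there has bandwidth at least $b=c_2\sqrt{ar}$, and for each $k$,

$$|m^{(k)}|\le C_k(\log n)\,b^{-k-1}\quad\text{on }[5r,7r].$$

By (16), $\ell/b\asymp n^{1/2}\epsilon^{1+1/\beta}$ if $\beta\ge2$, and $\ell/b\asymp n\epsilon^{5/2+1/\beta}$ if $\beta<2$. In both cases $\ell/b\le Cn^{-\xi}$.

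Take a $k$th difference with step $\pi\ell$, starting at a multiple of $\pi\ell$ in $[5r,6r]$. For $\lambda_n$ it has modulus $2^k\epsilon/2$, so for $m$ it has modulus at least $2^k\epsilon/4$. Thus

$$\epsilon\le C_k(\log n)\,b^{-1}n^{-k\xi}.$$

Since $b\ge1/n$, this fails for a large fixed $k$ and all large $n$. The result follows because $\zeta$ is arbitrary. □

**Remark 4.1.** The mass beyond $T$ is essential for Theorem 3.1. Consider estimating the uniform density on $[0,1]$, with weights $1/n$, regular bandwidths and a kernel satisfying K.2. The proof of (11) is unchanged, so uniform error $\epsilon$ forces mass $c/(n\epsilon^2)$ onto the negative axis. The total mass is one, so $\epsilon\ge c/(n\epsilon^2)$. Even this constant density cannot be estimated on $[0,1]$ faster than $n^{-1/3}$.

## 5. Conclusions.

For a positive hazard rate with four continuous derivatives, multiplying the square root law by the square root of age restores fourth order bias up to the origin. The integrated square error of the ideal estimator is then $O(n^{-8/9})$. In the uniform norm, with smooth bell-shaped kernels, the best exponent for regular bandwidths is $\theta(\beta)$, which is below $\beta/(2\beta+1)$ for every $\beta$. Two interlaced laws remove the loss.

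Theorem 4.3 determines the exponent but leaves room for a subpolynomial gain, and it does not cover kernels of finite smoothness. Censoring and adaptation to unknown $\beta$ are not treated here.

## Appendix A. Lemmas.

**Lemma A.1** (Localization). *Let $B\asymp B_0$ and $x\in[0,T]$. For a large constant $C'$, put $W_x=\{u>0:|u-x|\le C'B_0(x\vee a)\}$. Then $K_{B(u)}(x-u)=0$ outside $W_x$, and $B_0(u\vee a)\asymp B_0(x\vee a)$ on $W_x$. If also $\tilde B\asymp B_0$, and $\rho,\tilde\rho$ are bounded, then*

$$\int_{W_x}\big|K_{B(u)}(x-u)\rho(u)-K_{\tilde B(u)}(x-u)\tilde\rho(u)\big|\,du\le C\sup_{W_x}\big(|\rho-\tilde\rho|+|B/\tilde B-1|\big).$$

*Moreover, $P_B\rho$ is continuous on $[0,T]$.*

*Proof.* An inequality $|u-x|\le C\sqrt{a(u\vee x\vee a)}$ implies $|\sqrt{u\vee a}-\sqrt{x\vee a}|\le C\sqrt a$, and hence $u\vee a\asymp x\vee a$. Since $B_0$ increases and $B_0(u)/\sqrt u$ is nonincreasing and at most $\sqrt a$, the first two assertions follow. Splitting at $u=a$ then gives $\int_{W_x}du/B_0(u)\le C$. By K.1,

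$$|K_b(y)-K_{b'}(y')|\le C\,\frac{|y-y'|+|b-b'|}{\min(b,b')^2},\tag{17}$$

which yields the integral bound. Continuity follows by dominated convergence, because $1/B$ is integrable. □

Away from a boundary, the next series is the bias expansion of Hall (1990). The point here is that it remains exact when the disc contains the origin.

**Lemma A.2** (Series for the mean). *Let $x,d>0$. Let $v$ and $\rho$ be analytic near the disc $|u-x|\le d$ and real on its real diameter. Suppose that $|v|\le d^2/2$ on the disc, and that $v(u)$ has the sign of $u$ on the diameter. Then*

$$\int_{(x-d)\vee0}^{x+d}K_{\sqrt{v(u)}}(x-u)\rho(u)\,du=\sum_{k\ge0}\frac{\mu_{2k}}{(2k)!}(v^k\rho)^{(2k)}(x).$$

*The $k$th term has modulus at most $\max|\rho|\,(\max|v|/d^2)^k$.*

*Proof.* Let $0<z\le1$. By Rouché's theorem, $Q_z(u)=(u-x)^2-z^2v(u)$ has exactly two zeros in the disc. It is negative at $x$ and positive at both ends of the interval of integration; if the left end is $0$, this uses $v(0)=0$. The zeros are therefore simple and lie in that interval, one on each side of $x$.

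It follows that $u\mapsto(u-x)/\sqrt{v(u)}$ takes each value $z\in[-1,1]$ exactly once, with positive derivative. Under this substitution,

$$\frac{\rho(u)\,du}{\sqrt{v(u)}}=\frac{2(u-x)\rho(u)}{Q_z'(u)}\,dz.$$

The factor on the right is twice the residue of $(u-x)\rho(u)/Q_z(u)$ at $u$. Pairing $z$ with $-z$, the integral becomes

$$\int_{-1}^1\frac{K(z)}{2\pi i}\oint_{|u-x|=d}\frac{(u-x)\rho(u)}{(u-x)^2-z^2v(u)}\,du\,dz.$$

Expand in powers of $z^2v(u)/(u-x)^2$, and apply Cauchy's formula and estimate. □

The recursion in part (ii) below is a boundary-preserving version of the higher order bandwidth corrections of Jones, McKay and Hu (1994).

**Lemma A.3** (Construction of laws). *Let $0<\sigma\le1$ and $\rho\asymp1$, and let $\rho(\sigma\,\cdot)$ have bounded $C^\gamma$ norm on $[0,T'/\sigma]$.*

*(i) If $\gamma\le2$, $r\le\sigma$ and $a/r\to0$, then $\|P_{B_0}\rho-\rho\|\le C\{a/r+(\sqrt{ar}/\sigma)^\gamma\}$.*

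*(ii) If $\gamma>2$ and $t=\sqrt a/\sigma\to0$, there is a law $B$ of type $(a,\infty)$ with $B(u)^2=au\{1/\rho(u)+O(t^2)\}$ and $\|P_B\rho-\rho\|\le Ct^\gamma$. For $\gamma\le4$ it is $B(u)=\sqrt{au/\rho(u)}$.*

*Proof.* By continuity it suffices to consider $x>0$.

(i) On $W_x$ we have $|u-x|\le C\sqrt{ar}$. By Lemma A.1, replacing $\rho$ by its Taylor polynomial at $x$ costs $C(\sqrt{ar}/\sigma)^\gamma$. On the disc of radius $d=r/2$ this polynomial is bounded, and $v(u)=aru/(r+u)$ satisfies $|v|\le ar$. The terms $k\ge1$ in Lemma A.2 thus sum to $O(a/r)$.

(ii) Use the variable $y=u/\sigma$, regard $\rho$ as a function of $y$, and put $\omega(y)=\sigma y$. The function $\omega$ and its derivatives are bounded. We seek $B^2=a\omega p$, so that the squared bandwidth in the new variable is $v=t^2\omega p$. Take

$$p=\sum_{j=0}^Nt^{2j}p_j,$$

where $N$ is the largest integer with $2N+2<\gamma$. Formally, the coefficient of $t^{2j+2}$ in the series of Lemma A.2 is $(\frac12\mu_2\omega p_j\rho+E_j)''$ for $j\le N$, where $E_0=0$ and

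$$E_j=\sum_{k=2}^{j+1}\frac{\mu_{2k}}{(2k)!}\sum_{j_1+\dots+j_k=j+1-k}\big(\omega^kp_{j_1}\cdots p_{j_k}\rho\big)^{(2k-2)}.$$

All these coefficients vanish if

$$p_0=\frac1\rho,\qquad p_j=-\frac{2\{E_j-E_j(0)\}}{\mu_2\,\omega\rho}\quad(1\le j\le N).$$

We show by induction that $p_j$ is bounded in $C^{\gamma-2j}$. A product $f=p_{j_1}\cdots p_{j_k}\rho$ occurring in $E_j$ is bounded in $C^{\gamma-2j+2k-2}$. By Leibniz's rule, $(\omega^kf)^{(2k-2)}$ is a multiple of $\sigma^kf^{(k-2)}$, plus $\omega$ times a function bounded in $C^{\gamma-2j}$. Also

$$\frac{\sigma^k\{f^{(k-2)}(y)-f^{(k-2)}(0)\}}{\omega(y)}=\sigma^{k-1}\int_0^1f^{(k-1)}(sy)\,ds$$

is bounded in $C^{\gamma-2j}$. This completes the induction. Hence $p=1/\rho+O(t^2)$ has bounded derivative in $y$, and $|B'(u)|\le C(\sqrt{a/u}+t)$. So $B$ is a law.

It remains to justify the formal calculation. In the new variable, $W_x$ has length $O(t)$. Replace $\rho$ and each $p_i$ by their Taylor polynomials at $x/\sigma$, of the largest degrees below $\gamma$ and $\gamma-2i$ respectively. By Lemma A.1 this costs $O(t^\gamma)$.

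Lemma A.2 now applies on a disc of fixed small radius. The terms $k\ge N+2$ sum to $O(t^{2N+4})$, and the others are polynomials in $t^2$ with bounded coefficients. For $j\le N$, the coefficient of $t^{2j+2}$ involves at most $2j+2<\gamma$ derivatives of $\rho$, and at most $2j+2-2i<\gamma-2i$ derivatives of $p_i$. It is therefore unchanged by the replacement, and vanishes. Since $2N+4\ge\gamma$, the bound follows. □

**Lemma A.4** (Equation (8)). *If $B$ is a law, $\nu$ is $\delta$-close to $\rho$ for the same type, and $\delta\to0$, then (8) holds.*

*Proof.* Let $k_0$ be the number of atoms in $(0,a]$, and put $y_0=0$. For $1\le k\le k_0$ we have $\int_{y_{k-1}}^{y_k}\rho=\nu\{u_k\}$. By (4) and (5),

$$y_k\asymp k\tau,\quad y_k-y_{k-1}\le C\tau,\quad|y_k-u_k|\le C\delta a^{3/4}y_k^{1/4},\quad|y_{k_0}-a|\le C\delta a.$$

For $2\le k\le k_0$ and $y\in[y_{k-1},y_k]$, inequality (17) gives

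$$|K_{B(y_k)}(x-u_k)-K_{B(y)}(x-y)|\le C\,\frac{\delta a^{3/4}y^{1/4}+\tau\sqrt{a/y}}{ay}.$$

The integral of the right side over $[y_1,2a]$ is $O(\delta+\sqrt{\tau/a})=O(\delta)$. The first atom, and the integral over $(0,y_1]$, are each $O(\sqrt{\tau/a})$. The integral between $y_{k_0}$ and $a$ is $O(\delta)$. Thus the contributions of $(0,a]$ to the two sides of (8) differ by $O(\delta)$.

On $(a,T']$ let $\phi(u)=K_{B(u)}(x-u)$, and put $b=B_0(x\vee a)$. By Lemma A.1, $\phi$ is supported in an interval of length $O(b)$ on which $B_0\asymp b$. There $|\phi|\le C/b$ and $|\phi'|\le C/b^2$. By (6), $\nu-R$ oscillates by at most $C\delta b$ on that interval. Integration by parts gives $|\int_{(a,T']}\phi\,d(\nu-R)|\le C\delta$. □

**Lemma A.5** (Properties of the sample). *Fix $\zeta>0$. For large $n$ and every $\lambda\in\Sigma_\beta$, the following hold together with probability at least $1-\zeta$. The constants may depend on $\zeta$, and $s,a,r$ are nonrandom.*

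*(i) $w_i\asymp1/n$ and $X_{(i)}\asymp i/n$ whenever $X_{(i)}\le T'$. Every subinterval of $[0,T']$ of length $C\log n/n$ contains an observation.*

*(ii) $\sup_{u\le s}|\hat\Lambda(u)-\Lambda(u)|\le C\sqrt{s/n}$, for a given $s\le T'$.*

*(iii) The restriction of $\hat\Lambda$ to $(0,T']$ is $(na)^{-1/2}$-close to $\lambda$, for a given type with $a\to0$, $na\to\infty$ and $r/a\ge\log^2n$.*

*(iv) $\sup_{[0,T']}|g-\lambda|\le C\psi$.*

*Proof.* Put $c_0=e^{-DT'}/2$. With probability tending to one, $Y(T')\ge c_0n$, which gives $w_i\asymp1/n$. By Rényi's representation, $\Lambda(X_{(i)})=\sum_{j\le i}w_je_j$ with independent standard exponentials $e_j$. With probability arbitrarily close to one, $\sum_{j\le i}e_j\asymp i$ for all $i$ by the strong law, and $\max_{j\le n}e_j\le2\log n$. This proves (i).

On the event $Y(T')\ge c_0n$, the process $\hat\Lambda-\Lambda$ agrees on $[0,T']$ with the martingale $Z=\int1(Y\ge c_0n)\,d(\hat\Lambda-\Lambda)$. Its jumps are at most $C/n$, and its predictable variation over an interval of length $l$ is at most $Cl/n$. Doob's inequality gives (ii).

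A martingale started at zero, with jumps bounded by $q$ and predictable variation at most $V$, exceeds $z$ in modulus with probability at most $2\exp[-z^2/\{2(V+qz)\}]$ (van de Geer, 1995, Lemma 2.1). Hence, for intervals within $[0,T']$,

$$\mathrm P\Big\{\sup_{u\le u'\le u+l}|Z(u')-Z(u)|>z\Big\}\le2\exp\Big(-\frac{cnz^2}{l+z}\Big).\tag{18}$$

For (iii) put $\delta=(na)^{-1/2}$ and $\tau=1/n$, so that (4) follows from (i). Let $H$ be a large constant. By Doob's inequality, $|Z|$ exceeds $H\delta a2^{-j/4}$ on $[0,2^{-j}a]$ with probability at most $CH^{-2}2^{-j/2}$. Summing over $j\ge0$ gives (5).

For (6), set $s_1=a$, $l_k=B_0(s_k)$ and $s_{k+1}=s_k+l_k$. At most $Cn$ steps are needed to pass $T'$. Since $s_k\ge cka$, we have $l_k/a\ge c\min(\sqrt k,\log n)$. By (18), the oscillation of $Z$ on $[s_k,s_{k+1}\wedge T']$ exceeds $H\delta l_k$ with probability at most $2\exp(-cH^2l_k/a)$. The sum over $k$ is small for large $H$. Each interval in (6) lies in two consecutive grid intervals, so (iii) follows.

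Finally, (18) and a union bound give $|\hat\Lambda(J)-\Lambda(J)|\le Ch_*\psi$ for all intervals $J\subset[0,T']$ of length $h_*$. By the definition of $g$, the same bound holds for $|\int_J(g-\lambda)|$. On an interval of length $2h_*$, the function $g-\lambda$ is within $C\psi$ of a polynomial of degree below $\beta$. All averages of this polynomial over subintervals of length $h_*$ are $O(\psi)$. By equivalence of norms on polynomials of bounded degree, the polynomial itself is $O(\psi)$. This proves (iv). □

## References

[1] Abramson, I.S. (1982). On bandwidth variation in kernel estimates: a square root law, *The Annals of Statistics*, **10**, 1217–1223.

[2] Bagkavos, D. and Patil, P. *Variable bandwidth nonparametric hazard rate estimation*, manuscript.

[3] Breuil, L. and Kaakaï, S. (2025). Nonparametric hazard rate estimation with associated kernels and minimax bandwidth choice, arXiv:2509.24535.

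[4] Dai, J. and Sperlich, S. (2010). Simple and effective boundary correction for kernel densities and regression with an application to the world income and Engel curve estimation, *Computational Statistics and Data Analysis*, **54**, 2487–2497.

[5] Giné, E. and Sang, H. (2010). Uniform asymptotics for kernel density estimators with variable bandwidths, *Journal of Nonparametric Statistics*, **22**, 773–795.

[6] Hall, P. (1990). On the bias of variable bandwidth curve estimators, *Biometrika*, **77**, 529–535.

[7] Hall, P. and Marron, J.S. (1988). Variable window width kernel estimates of probability densities, *Probability Theory and Related Fields*, **80**, 37–49.

[8] Hall, P. and Park, B.U. (2002). New methods for bias correction at endpoints and boundaries, *The Annals of Statistics*, **30**, 1460–1479.

[9] Igarashi, G. and Kakizawa, Y. (2020). Multiplicative bias correction for asymmetric kernel density estimators revisited, *Computational Statistics and Data Analysis*, **141**, 40–61.

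[10] Jones, M.C., McKay, I.J. and Hu, T.-C. (1994). Variable location and scale kernel density estimation, *Annals of the Institute of Statistical Mathematics*, **46**, 521–535.

[11] Kakizawa, Y. (2018). Nonparametric density estimation for nonnegative data, using symmetrical-based inverse and reciprocal inverse Gaussian kernels through dual transformation, *Journal of Statistical Planning and Inference*, **193**, 117–135.

[12] Khas'minskii, R.Z. (1978). A lower bound on the risks of nonparametric estimates of densities in the uniform metric, *Theory of Probability and its Applications*, **23**, 794–798.

[13] Müller, H.-G. and Wang, J.-L. (1994). Hazard rate estimation under random censoring with varying kernels and bandwidths, *Biometrics*, **50**, 61–76.

[14] Nakarmi, J. and Sang, H. (2018). Central limit theorem for the variable bandwidth kernel density estimators, *Journal of the Korean Statistical Society*, **47**, 201–215.

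[15] Nielsen, J.P. (2003). Variable bandwidth kernel hazard estimators, *Journal of Nonparametric Statistics*, **15**, 355–376.

[16] Scaillet, O. (2004). Density estimation using inverse and reciprocal inverse Gaussian kernels, *Journal of Nonparametric Statistics*, **16**, 217–226.

[17] van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, *The Annals of Statistics*, **23**, 1779–1801.

[18] Watson, G. and Leadbetter, M. (1964). Hazard analysis I, *Biometrika*, **51**, 175–184.
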